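# Robust Adaptive Rejection of Unknown Hybrid Sinusoidal Disturbances in Stable Hybrid Linear Systems with Unpredictable Event Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A walking robot does not know exactly when its next step will land. The adaptive disturbance rejection theorem of Chang, Stewart, Ioannou, and Gu, however, requires periodic events, exact data, and two observability conditions. We consider a known stable hybrid linear plant whose event times are unpredictable, with dwell times bounded above and below. We assume solvable regulator equations, a bound on the disturbance order, and observability during flow. First, for exact data, a new adaptive controller rejects the disturbance exponentially, with a bounded number of parameter changes. Second, given a bound on the ideal parameters and a tolerance above the perturbation level, the same controller satisfies energy and ultimate bounds that are uniform in the event times. For square plants with full jump actuation and a condition on their zeros, rejection remains asymptotically exact under small model errors. Third, we remove observability. Rejection from exact data is still possible whenever it is possible with full information. With noise, and with sinusoidal disturbances from a known bounded family, a logarithmic excess error energy is achievable and in general unavoidable.

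## I. Introduction

Walking on a moving platform combines a hybrid plant with a persistent disturbance of unknown spectrum. Chang, Stewart, Ioannou, and Gu [1] model this situation by a stable hybrid linear system driven by sinusoids whose phases jump at each event. Their main result [1, Theorem 3] gives bounded signals and an output tending to zero. It assumes a constant time between events, unperturbed dynamics, solvable regulator equations, and observability both during flow and from the samples taken at the events. Their experiments involve varying step durations, noise, and model error, and they leave the analysis of these effects open.

Regulation with periodic jumps is studied in [2], [3], with data-driven designs for uncertain plants in [4], [5]. Unequally spaced jumps are treated in [6] for a known exosystem. For plants without jumps, [7] allows nonsmooth exogenous signals, [8] treats smooth time-varying minimum-phase systems adaptively, and [9] rejects unknown harmonics in Gaussian noise. The hybrid estimators of [10] rely on persistent excitation. To our knowledge, no earlier result rejects an unknown hybrid exosystem under unpredictable events.

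The difficulty lies in the Youla-Kucera (YK) parametrization. The ideal parameters of the compensator in [1] depend on the period, so when the period varies there is no constant vector to estimate. We build a compensator whose ideal parameters are the same for every event sequence. The contributions are:

1. **Main result (Theorem 3).** We remove periodicity and sampled observability from the hypotheses of [1, Theorem 3], keeping stability, the regulator equations, flow observability, and the order bound. For exact data, convergence becomes exponential. Given a parameter bound and a large enough tolerance, we also prove robustness to bounded noise and perturbations. No excitation is required. Corollary 1 gives exact rejection with an inexact model for a class that contains the walking model of [1].
2. **Solvability (Theorem 1).** For stable plants, bounded disturbances, and exact data, adaptive rejection is possible precisely when full-information rejection is. This is an existence result and needs no observability or order bound.
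3. **Limits of robustness (Theorem 4).** Without flow observability, the energy bound of Theorem 3 can fail for every controller. For bounded families of hybrid sinusoids, the sharp replacement has an extra logarithmic term.

The regulator equations and the observer-compensator architecture come from [1]. We also adapt modulating functions [11], parity-space residuals [12], Yakubovich's finitely convergent algorithms [13], implicit parameter updates [14], and exponential weights [17]. Theorem 1 combines identification in the limit [15] with a finiteness property of analytic functions, in the spirit of [16].

Sections II and III set up the problem, and Section IV treats solvability. Sections V and VI develop the controller. Section VII applies it to walking, Section VIII discusses limitations, and Section IX concludes.

## II. Preliminaries and Notation

Event times $0=t_0<t_1<\cdots$ satisfy
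$$0<T_{\min}\le T_k:=t_{k+1}-t_k\le T_{\max}<\infty. \tag{1}$$
The controller learns $t_k$ only when the event occurs. *Step $k$* consists of the jump at $t_k$, absent for $k=0$, and the flow on $(t_k,t_{k+1})$. On this interval, $\|\cdot\|_k$ is the $L^2$ norm and $\sup_k$ is the supremum. We write $\partial=d/dt$, and $\sigma(A)$ for the spectrum of $A$. Controllers are causal and deterministic.

Two standard facts are used.

**(F1)** Let $\Lambda$ range over monic polynomials of a fixed degree with bounded coefficients. There is a constant $c$ such that $\Lambda(\partial)f=0$ implies $\sup_{[0,T_{\max}]}|f|\le c\|f\|_{L^2(0,T_{\min})}$. This follows by compactness in the coefficients and the normalized initial data.

**(F2)** The ring of germs of holomorphic functions on a compact cube of $\mathbb R^n\subset\mathbb C^n$ is Noetherian [18]. Hence, for any sequence $f_1,f_2,\dots$ of entire functions, some $f_j$ vanishes at all common zeros of $f_1,\dots,f_{j-1}$ in the cube.

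## III. Problem Formulation

Let $x\in\mathbb R^{n_x}$, $w\in\mathbb R^{n_w}$, $u_c\in\mathbb R^{n_c}$, $u_d\in\mathbb R^{n_d}$, and $y\in\mathbb R^{n_y}$ obey
$$
\begin{aligned}
\frac{d}{dt}\begin{bmatrix}x\\ w\end{bmatrix}&=\bar A_c\begin{bmatrix}x\\ w\end{bmatrix}+\begin{bmatrix}B_c\\0\end{bmatrix}u_c+v_c,\\
\begin{bmatrix}x\\ w\end{bmatrix}(t_k^+)&=\bar A_d\begin{bmatrix}x\\ w\end{bmatrix}(t_k^-)+\begin{bmatrix}B_d\\0\end{bmatrix}u_d(t_k)+v_d(k),\\
y&=Cx+Qw+v_y,
\end{aligned}\tag{2}
$$
where
$$\bar A_c=\begin{bmatrix}A_c&P_c\\0&S_c\end{bmatrix},\qquad \bar A_d=\begin{bmatrix}A_d&P_d\\0&S_d\end{bmatrix},\qquad \bar C=[C\ \ Q].$$
The plant $(A_c,A_d,B_c,B_d,C)$ is known, and $(S_c,S_d,P_c,P_d,Q)$ is unknown. The perturbations $v_c,v_d,v_y$ may depend on the state. Their size and the regulation error on step $k$ are
$$\delta_k=\|v_c\|_k+|v_d(k)|+\|v_y\|_k,\qquad Y_k=\sup\nolimits_k|Cx+Qw|.$$
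The data are *exact* if $\delta_k\equiv0$.

The *hybrid sinusoids* of [1] have
$$S_c=\mathrm{diag}(0,\omega_1R(\tfrac\pi2),\dots,\omega_{n_\omega}R(\tfrac\pi2)),\qquad S_d=\mathrm{diag}(1,R(\varphi_1),\dots,R(\varphi_{n_\omega})),$$
and $w(0)=(1,1,0,\dots,1,0)$, where $R$ denotes a planar rotation. Theorems 1–3 do not need this special form.

Let $\Phi$ be the transition matrix of the unforced hybrid plant. We use the following assumptions.

- **(A1)** The plant is stable along the event sequence: $\|\Phi(t_k^+,t_j^+)\|\le\kappa\rho^{k-j}$ for $k\ge j$, with $0<\rho<1$.
- **(A2)** The regulator equations of [1] have a solution:
$$\Pi S_c=A_c\Pi+B_c\Psi_c+P_c,\quad \Pi S_d=A_d\Pi+B_d\Psi_d+P_d,\quad C\Pi+Q=0. \tag{3}$$
- **(A3)** The pair $(\bar A_c,\bar C)$ is observable, and an integer $N\ge n_x+n_w$ is known.
- **(A4)** $|x(0)|$, $|w(t)|$, and $\delta_k$ are bounded by some $D$, which need not be known.

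All four follow from the hypotheses of [1, Theorem 3]. In particular, the second observability condition there is (A3) in other coordinates. If $A_de^{A_cT}$ is Schur, then (A1) holds for all sequences with $T_k$ close enough to $T$, by continuity of a contracting norm.

The letter $c$ denotes constants that may change from line to line. They may depend on the plant, $N$, $T_{\min}$, $T_{\max}$, $\kappa$, $\rho$, $D$, and the learning rate. They may also depend on upper bounds for the disturbance matrices, $(\Pi,\Psi_c,\Psi_d)$, and the controller parameters. They do not depend on the step, the particular event sequence, or the tolerance $\nu$ introduced below.

## IV. Solvability of Adaptive Disturbance Rejection

This section asks whether ignorance of the system can itself prevent rejection from exact data. Fix any family $\mathcal T$ of sequences satisfying (1). A *model* is a choice of state dimensions, matrices, and initial state in (2).

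Call a model *rejectable* if it has the following two properties. Along each sequence in $\mathcal T$, its plant is stable and $w$ is bounded. Moreover, some controller that knows the model and its state achieves $y\to0$ with bounded inputs along each sequence in $\mathcal T$.

**Theorem 1 (Adaptive and Full-Information Solvability Coincide).** *For exact data, there is one output feedback controller, depending only on $\mathcal T,n_c,n_d,n_y$, that achieves $y\to0$ with bounded $x,u_c,u_d$ for every rejectable model and every sequence in $\mathcal T$.*

*Proof: see Appendix A.*

Under (A1), (A2), and bounded $w$, the inputs $u_c=\Psi_cw$ and $u_d=\Psi_dw$ make $x-\Pi w$ a free response, so the model is rejectable. Theorem 1 also covers stable plants that need the time-varying regulator equations of [3]. Its controller uses exact tests on the entire past, so we turn next to a finite-dimensional design that tolerates noise.

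## V. Output Feedback Controller Structure

### A. Proposed controller

**Observer.** As in [1], let $\hat x$ be the response of the plant to $(u_c,u_d)$ from $\hat x(0)=0$, without disturbance or perturbation. Put $d=y-C\hat x$. Then $\xi=(x-\hat x,w)$ obeys
$$\dot\xi=\bar A_c\xi+v_c,\qquad \xi(t_k^+)=\bar A_d\xi(t_k^-)+v_d(k),\qquad d=\bar C\xi+v_y. \tag{4}$$

**Integrator chain.** The signal $d$ drives $4N-2$ integrators that are cleared at every event:
$$\dot\eta_1=d,\qquad\dot\eta_{j+1}=\eta_j,\qquad\eta_j(t_k^+)=0.$$
Let $h$ be the Hermite polynomial of degree at most $4N-3$ whose derivatives of orders $0,\dots,2N-2$ vanish at $0$ and $1$, except that $h^{(N-1)}(0)=1$. At event $k\ge1$, put $T=T_{k-1}$ and $q(s)=T^{N-1}h(s/T)$. For $0\le j\le2N-1$, store
$$z_{k,j}=\sum_{l=j}^{4N-3}q^{(l)}(0)\,\eta_{l-j+1}(t_k^-)=\int_0^Tq^{(j)}(s)\,d(t_k-s)\,ds. \tag{5}$$
Let $z_k$ stack these vectors, and set $z_0=0$.

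**Compensators.** On step $k$, apply
$$u_d(t_k)=H_dz_k,\qquad u_c(t)=\sum_{j=1}^NG_j\eta_j(t)+\sum_{i=0}^{N-1}(t-t_k)^iH_iz_k. \tag{6}$$
The gains have $p=Nn_y\big((2N+1)n_c+2n_d\big)$ entries. Let $\theta_k\in\mathbb R^p$ collect their values on step $k$. Then (6) reads $u_d(t_k)=U_{d,k}\theta_k$ and $u_c=U_c\theta_k$, where $U_{d,k}$ and $U_c$ are known and linear in $d$.

### B. Controller analysis

The kernel $q$ absorbs all dependence on the step duration.

**Lemma 1 (Duration-Independent Reconstruction).** *Under (A3), there is a matrix $M$, independent of the event times, such that $\xi(t_k^-)=Mz_k$ whenever $v_c$ and $v_y$ vanish on $(t_{k-1},t_k)$.*

**Theorem 2 (Constant Ideal Parameters).** *Under (A1) and (A4), all states and inputs are bounded for every bounded sequence $\theta_k$. Under (A2) and (A3), there is a vector $\theta^*$, independent of the event times, such that for $k\ge1$*
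$$|U_{d,k}\theta^*-\Psi_dw(t_k^-)|+\sup\nolimits_k|U_c\theta^*-\Psi_cw|\le c(\delta_{k-1}+\delta_k). \tag{7}$$

*Proofs: see Appendix B.*

Thus, with exact data, one constant vector produces the ideal inputs from the first event onward. In what follows, $\theta^*$ is the vector constructed in the proof.

## VI. Adaptive Output Feedback with Unknown Disturbance Parameters

### A. Parameter estimation equation

Define the regressor $\phi=CX$ by
$$\dot X=A_cX+B_cU_c,\qquad X(t_k^+)=A_dX(t_k^-)+B_dU_{d,k},\qquad X(0)=0.$$
For $k\ge2$, we measure signals over two steps, modulo free responses of the plant:
$$[f]_k=\min_{\zeta\in\mathbb R^{n_x}}\|f-C\Phi(\cdot,t_{k-1}^+)\zeta\|_{L^2(t_{k-1},t_{k+1})},\qquad \ell_k(\theta)=[d+\phi\theta]_k. \tag{8}$$
Here $[\cdot]_k$ is a seminorm, and $\ell_k^2$ is a convex quadratic. Its coefficients come from finitely many running integrals and are available at $t_{k+1}^-$.

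**Lemma 2 (Two-Step Swapping Lemma).** *Let (A1)–(A4) hold, let $\theta_k$ be bounded, and put $\varepsilon_k=\ell_k(\theta_k)+|\theta_k-\theta_{k-1}|$. There are constants $\beta,c_0\ge1$ such that, for $2\le k_0\le k$ and all $\vartheta\in\mathbb R^p$,*
$$[\phi\vartheta]_k\le\beta|\vartheta|,\qquad \ell_k(\theta^*)\le c_0(\delta_{k-2}+\delta_{k-1}+\delta_k), \tag{9}$$
$$Y_k\le c\Big(\rho^{k-k_0}+\delta_k+\sum_{j=k_0}^k\rho^{k-j}\varepsilon_j\Big). \tag{10}$$
*The constants $\beta,c_0$ follow the convention for $c$, and $c_0$ does not depend on $D$.*

*Proof: see Appendix C.*

### B. Adaptive law

Choose a learning rate $\alpha>0$, a tolerance $\nu\in(0,\infty]$, and a radius $\theta_m\in(0,\infty]$. Let $\mathcal B=\{\theta:|\theta|\le\theta_m\}$. Start from $\theta_0=\theta_1=\theta_2=0$, $\Theta_2=\mathcal B$, and working tolerance $r=0$. For $k\ge2$, perform the following at $t_{k+1}$, before applying $u_d$.

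1. If $\ell_k(\theta_k)\le9pr$, set $\Theta_{k+1}=\Theta_k$. Otherwise call $k$ a *cut* and set $\Theta_{k+1}=\Theta_k\cap\{\ell_k\le r\}$.
2. If $\Theta_{k+1}$ is empty, *restart* by setting $\Theta_{k+1}=\mathcal B$ and $r=\nu$.
3. Solve the convex program
$$\theta_{k+1}=\arg\min_{\theta\in\Theta_{k+1}}\ \alpha\ell_k(\theta)^2+|\theta-\theta_k|^2. \tag{11}$$

The law treats the data as exact until they contradict that hypothesis, and then switches to tolerance $\nu$. Only cuts are stored. Let $\mathcal J$ be the set of cuts.

### C. Performance of the adaptive controller

**Theorem 3 (Performance under Unpredictable Events).** *Let (1) and (A1)–(A4) hold, and let $\theta_m\ge|\theta^*|$. In each of the following cases, all states and inputs are bounded.*

*(i) For exact data, with $\theta_m=\infty$ allowed, the parameters change only at cuts, $|\mathcal J|\le p$, and*
$$Y_k\le c\Big(\rho^k+\sum_{j\in\mathcal J,\,j\le k}\rho^{k-j}\Big). \tag{12}$$
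*In particular, $y\to0$ exponentially along each event sequence.*

*(ii) If $\theta_m<\infty$ and $3c_0\delta_k\le\nu$ for all $k$, with $\nu=\infty$ allowed, then for all $k_0\le k_1$*
$$\sum_{k=k_0}^{k_1}Y_k^2\le c\Big(1+\sum_{k=k_0}^{k_1}\delta_k^2\Big). \tag{13}$$

*(iii) Under the hypotheses of (ii) with $\nu<\infty$, we also have $|\mathcal J|\le p+1+3p\ln(1+\beta\theta_m/\nu)$ and*
$$Y_k\le c\Big(\nu+\rho^k+\sum_{j\in\mathcal J,\,j\le k}\rho^{k-j}\Big). \tag{14}$$
*In particular, $\limsup Y_k\le c\nu$.*

*Proof: see Appendix D.*

We note three consequences.

(1) Part (i) strengthens the conclusion of [1, Theorem 3] under weaker hypotheses. After the last cut, the error decays at the rate of the plant itself.

(2) By (13), perturbations of finite energy leave $Y_k\to0$. Bounded perturbations give a proportional root-mean-square error, and (14) excludes recurring bursts above the level $c\nu$. Time variations of size $\mu$ in the frequencies, phase jumps, or amplitudes of a hybrid sinusoid are covered, since they preserve $|w|$ and give $\delta_k=O(\mu)$.

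(3) No controller can avoid late transients such as those in (12). Consider
$$\dot x=-x+u_c+\cos2\pi t,\qquad x(t_k^+)=u_d(t_k)\pm\sin2\pi t_k,\qquad y=x.$$
Both signs satisfy (A1)–(A4). If $t_k=k$ for $k<K$ and $t_K=K+\frac14$, the two systems agree before $t_K$. Hence $Y_K\ge1$ for one of them, however large $K$ is.

The energy bound also gives exact rejection when the plant is only approximately known.

**Corollary 1 (Inexact Plant Model).** *Let (A1)–(A4) hold for the nominal system with exact data, and let $|\theta^*|<\theta_m<\infty$. Suppose that $B_d$ is invertible and that*
$$\mathcal R(\lambda)=\begin{bmatrix}A_c-\lambda I&B_c\\C&0\end{bmatrix}$$
*is square and invertible for $\lambda\in\{0\}\cup\sigma(A_c)\cup\sigma(S_c)$. There is $\mu^*>0$, independent of the particular event sequence, with the following property. If the five true plant matrices are constant and within $\mu^*$ of the nominal ones used by the controller, then all states and inputs are bounded and $y\to0$.*

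*Proof: see Appendix E.*

### D. Performance without observability

Theorem 1 shows that (A3) is unnecessary for exact data. With noise, its absence has a cost.

**Theorem 4 (Logarithmic Cost of Hidden Modes).**

*(i) Let (A1), (A2), and (A4) hold, and let $w$ be an unperturbed hybrid sinusoid. Suppose the vector of all $\omega_i$, $\varphi_i$, and entries of $\Psi_c,\Psi_d$ lies in a known compact box. Then some controller keeps $x,u_c,u_d$ bounded and achieves, for all $K$,*
$$\sum_{k\le K}Y_k^2\le c\Big(\ln(K+2)+\sum_{k\le K}\delta_k^2\Big), \tag{15}$$
*where $c$ also depends on the box.*

*(ii) Consider the following family, to which (i) applies, with $x(0)=0$ and $\omega\in[1,2]$:*
$$\dot x=-x,\qquad x(t_k^+)=u_d(t_k)+\cos\omega t_k-\cos\big((\omega+2\pi)t_k\big),\qquad y=x+v_y. \tag{16}$$
*Fix any controller, any $\gamma>0$, and any $\tau\in(0,\frac12]$. Each of the following occurs for some $\omega$, some event times with $|t_k-k|\le\tau$, and some bounded noise:*

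- *(a) $\sum_k\delta_k\le1/\gamma$, but $\limsup Y_k\ge2\sin\pi\tau$;*
- *(b) $\displaystyle\liminf_{K\to\infty}\frac1{\ln K}\sum_{k\le K}(Y_k^2-\gamma\delta_k^2)>0$.*

*Proof: see Appendix F.*

Thus (A3) cannot simply be deleted from Theorem 3(ii), even for arbitrarily small timing jitter. The logarithm in (15) has the optimal order, whatever noise gain is allowed.

## VII. Case Study: Walking with Varying Step Duration

With vertical ground motion neglected, the center-of-mass error model of [1, Section VII] is
$$A_c=\begin{bmatrix}0&1\\-k_p&-k_d\end{bmatrix},\quad B_c=\begin{bmatrix}0\\1\end{bmatrix},\quad C=[1\ \ 0],\quad A_d=0,\quad B_d=-I.$$
The ground acceleration enters through $P_c=B_c\Gamma$, with $P_d=0$ and $Q=0$.

Since $A_d=0$, (A1) holds for every event sequence. Equations (3) are solved by $\Pi=0$, $\Psi_c=-\Gamma$, $\Psi_d=0$. The frequencies are distinct, so $(S_c,\Gamma)$ is observable once components of zero amplitude are deleted. Along the unforced flow, $y\equiv0$ forces $x\equiv0$ and then $\Gamma w\equiv0$, which gives (A3). Finally, $\det\mathcal R(\lambda)\equiv1$.

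Theorem 3 and Corollary 1 therefore apply for arbitrary step durations satisfying (1). They also cover new cases with a constant period $T$. If $\omega_iT+\varphi_i\in\pi\mathbb Z$, as for ground motion synchronized with the gait, then $S_de^{S_cT}$ has an eigenspace of dimension at least two. The sampled observability condition of [1] then fails for this scalar output.

## VIII. Discussion

The guarantees concern the controller proposed here, which has not been tested numerically or on hardware. The constants are conservative, and the coefficients in (5) grow quickly with $N$. The phase with $r=0$ matters only for exact data. Its counterpart under noise is the logarithmic bound on the number of cuts. We assume that events are detected exactly and that (11) is solved without delay. The torque gating and input clipping used in the experiments of [1] are not analyzed.

## IX. Conclusion

A compensator built from duration-scaled moments has ideal parameters that do not depend on the event times. For stable, flow-observable systems with solvable regulator equations and bounded dwell times, this gives exponential rejection from exact data. With a parameter bound and a suitable tolerance, it also gives uniform robustness bounds. Without flow observability, exact rejection survives, but noise can force a logarithmic excess error energy.

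## Appendix

### A. Proof of Theorem 1

For each rejectable model $\Sigma$, fix a successful full-information controller. Let $u^\Sigma$ be the input it generates when connected to $\Sigma$. Since $\Sigma$ includes the initial state, $u^\Sigma$ is a causal function of the event times alone.

The *size* of a model is the least integer bounding its dimensions and the moduli of its entries. Start with a rejectable model of least size, and apply $u^\Sigma$ for the current model $\Sigma$. At each event, test whether $\Sigma$, driven by the inputs actually applied, reproduces the entire past output. If it does not, replace it by a rejectable model of least size that does. The true model always qualifies, so all selected models have bounded size.

Suppose there are infinitely many replacements. Then infinitely many discarded models $\Sigma_1,\Sigma_2,\dots$, listed in order of use, have the same dimensions and lie in one compact cube. Each $\Sigma_j$ mispredicted some output component at some time. Let $f_j(\Sigma)$ be the prediction error of $\Sigma$ for that component and time, with the actual inputs and event times held fixed.

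By variation of constants, $f_j$ is entire in the entries of $\Sigma$. We have $f_j(\Sigma_j)\ne0$, while $f_i(\Sigma_j)=0$ for $i<j$. This contradicts (F2).

Hence some model $\Sigma$ is kept forever and reproduces $y$ at all times. The actual input eventually equals $u^\Sigma$, so the responses of $\Sigma$ to these two inputs eventually differ by a decaying free response. Thus $y\to0$. The inputs and $w$ are bounded, so stability of the true plant bounds $x$. ∎

### B. Proofs of Lemma 1 and Theorem 2

*Lemma 1.* Put
$$\chi(s)=s^{N-n_x-n_w}\det(sI-\bar A_c)=\sum_{l=0}^Na_ls^l,\qquad W_j=\int_0^Tq^{(j)}(s)e^{-\bar A_cs}\,ds.$$
Then $z_{k,j}=\bar CW_j\xi(t_k^-)$. For $j\le2N-2$, integration by parts gives $W_{j+1}=\bar A_cW_j-q^{(j)}(0)I$. In this range, $q^{(j)}(0)$ is $1$ for $j=N-1$ and $0$ otherwise. Therefore
$$W_j=\bar A_c^jW_0\quad(j<N),\qquad W_j=\bar A_c^jW_0-\bar A_c^{j-N}\quad(N\le j\le 2N-1).$$
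Since $\chi(\bar A_c)=0$, the terms containing $W_0$ cancel in the following sums:
$$\sum_{l=0}^Na_lz_{k,i+l}=-\bar C\chi_i(\bar A_c)\,\xi(t_k^-),\qquad \chi_i(s)=\sum_{l=N-i}^Na_ls^{i+l-N},\qquad 0\le i<N.$$
Each $\chi_i$ is monic of degree $i$. By (A3), the stacked matrices $\bar C\chi_i(\bar A_c)$ have full column rank. Applying the Moore-Penrose left inverse gives $M$, and $T$ does not appear in it. ∎

*Theorem 2.* By (A1), (4) bounds $\xi$. This bounds in turn $\|d\|_k$, the signals $\eta_j$ and $z_k$, the inputs, and finally $\hat x$, $x$, and $X$. These estimates are linear. Up to step $k$, all these quantities are at most
$$c\big(|x(0)|+\sup|w|+\max_{j\le k}\delta_j\big), \tag{17}$$
with $c$ independent of $D$.

Put $\bar\Psi_c=[0\ \ \Psi_c]$ and $\bar\Psi_d=[0\ \ \Psi_d]$. Using the Moore-Penrose left inverse of the observability matrix, choose $G_j$ such that
$$\bar\Psi_c\bar A_c^N=\sum_{j=1}^NG_j\bar C\bar A_c^{N-j}.$$
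Suppose first that steps $k-1$ and $k$ are unperturbed. Since $\partial^N\eta_j=\bar C\bar A_c^{N-j}\xi$ for $j\le N$, the function $\Psi_cw-\sum_jG_j\eta_j$ is a polynomial of degree less than $N$ on step $k$. By Lemma 1, $\xi(t_k^+)=\bar A_dMz_k$. The Taylor coefficients of this polynomial at $t_k^+$ are therefore $H_iz_k$, where
$$H_i=\frac1{i!}\Big(\bar\Psi_c\bar A_c^i-\sum_{j=1}^iG_j\bar C\bar A_c^{i-j}\Big)\bar A_dM.$$
Together with $H_d=\bar\Psi_dM$, these gains define $\theta^*$ and make both errors in (7) vanish.

In general, the two errors are linear in $\xi(t_{k-1}^+)$ and the perturbations on the two steps. We have just shown that the coefficient of $\xi(t_{k-1}^+)$ is zero. The dependence on the perturbations is uniformly bounded by (1), which proves (7). ∎

The formulas show that $\theta^*$ is continuous in the data wherever (A3) holds. It is also invariant under changes of coordinates of $\xi$, because $(OL^{-1})^\dagger=LO^\dagger$ when $O$ has full column rank and $L$ is invertible.

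### C. Proof of Lemma 2

Boundedness of $X$ gives $\beta$. Put $x^*=x-\hat x+X\theta^*-\Pi w$. By (3), $d+\phi\theta^*=Cx^*+v_y$, and
$$
\begin{aligned}
\dot x^*&=A_cx^*+B_c(U_c\theta^*-\Psi_cw)+[I\ \ {-\Pi}]v_c,\\
x^*(t_k^+)&=A_dx^*(t_k^-)+B_d\big(U_{d,k}\theta^*-\Psi_dw(t_k^-)\big)+[I\ \ {-\Pi}]v_d(k).
\end{aligned}
$$
Take $\zeta=x^*(t_{k-1}^+)$ in (8) and apply (7) on steps $k-1$ and $k$. This gives (9), with no use of $D$ in $c_0$.

Next, $y-(d+\phi\theta_k)=C(\hat x-X\theta_k)$. On $(t_{k-1},t_{k+1})$, the only forcing of $\hat x-X\theta_k$ is $B_cU_c(\theta_{k-1}-\theta_k)$, acting before $t_k$. Hence $[y]_k\le c\varepsilon_k$.

Let $\zeta_k$ attain the minimum in $[y]_k$. By (A3), $(A_c,C)$ is observable, so its Gramian on $[0,T_{\min}]$ is positive definite. In particular, $|\zeta_k|\le c\|y\|_{L^2(t_{k-1},t_{k+1})}\le c$. On $(t_k,t_{k+1})$, the two functions
$$Ce^{A_c(t-t_k)}\Phi(t_k^+,t_{k-1}^+)\zeta_k\qquad\text{and}\qquad Ce^{A_c(t-t_k)}\zeta_{k+1}$$
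are within $c\varepsilon_k$ and $c\varepsilon_{k+1}$ of $y$ in $L^2$, respectively. The same Gramian gives
$$|\zeta_{k+1}-\Phi(t_k^+,t_{k-1}^+)\zeta_k|\le c(\varepsilon_k+\varepsilon_{k+1}).$$
By (A1),
$$\|y\|_k\le c(\varepsilon_k+|\zeta_k|)\le c\Big(\rho^{k-k_0}+\sum_{j=k_0}^k\rho^{k-j}\varepsilon_j\Big).$$

It remains to pass to the supremum. Continue the closed loop from $t_k^+$ with $v_c=v_y=0$, and mark the resulting signals by $\circ$. Since $\theta_k$ is bounded, the states and inputs change by at most $c\delta_k$ on the step. Now $\chi(\partial)d^\circ=0$, so $\partial^N\chi(\partial)u_c^\circ=0$. As $\chi(A_c)=0$, the polynomial $\Lambda(s)=s^N\chi(s)^2$ annihilates $\hat x^\circ$ and $y^\circ$. By (F1), $Y_k\le c(\|y\|_k+\delta_k)$, and (10) follows. ∎

### D. Proof of Theorem 3

*Three properties of the law.* First, we always have $\theta_k\in\Theta_k$. If $k$ is not a cut, then $\theta_k$ is feasible in (11), so
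$$\ell_k(\theta_k)\le9pr,\qquad|\theta_{k+1}-\theta_k|\le9pr\sqrt\alpha. \tag{18}$$

Second, whenever $\theta^*\in\Theta_{k+1}$, strong convexity of (11) gives
$$\alpha\ell_k(\theta_{k+1})^2+|\theta_{k+1}-\theta_k|^2+|\theta_{k+1}-\theta^*|^2\le|\theta_k-\theta^*|^2+\alpha\ell_k(\theta^*)^2. \tag{19}$$

Third, while $r=0$, the set $\Theta_k$ is the intersection of $\mathcal B$ with an affine space. A cut replaces this space by an affine subspace that excludes $\theta_k$, so the dimension drops. Thus at most $p$ cuts occur strictly before the first restart step. By (18), all other steps before that restart have $\ell_k(\theta_k)=0$ and $\theta_{k+1}=\theta_k$. The same holds for the whole trajectory if there is no restart.

*Part (i).* By (9), $\ell_k(\theta^*)=0$ for all $k\ge2$. Hence $\theta^*\in\Theta_k$ throughout, no restart occurs, and $|\mathcal J|\le p$. Inequality (19) gives $|\theta_k|\le2|\theta^*|$, so Theorem 2 and Lemma 2 apply. The sequence $\varepsilon_k$ is bounded, and it vanishes unless $k$ or $k-1$ is a cut. Now (10) with $k_0=2$, together with $Y_0,Y_1\le c$, proves (12).

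*Part (ii).* Boundedness follows from $|\theta_k|\le\theta_m$. By (9), $\ell_k(\theta^*)\le\nu$. If a restart occurs, then $\theta^*\in\Theta_{k+1}$ from that step onward, and there is no second restart.

Sum (19) over these steps within $[k_0,k_1]$. Use (9) and the inequality $\ell_k(\theta_k)\le\ell_k(\theta_{k+1})+\beta|\theta_{k+1}-\theta_k|$. The earlier steps contribute at most $p$ bounded terms. For $k_0\ge2$, after absorbing the bounded boundary terms, we obtain
$$\sum_{k=k_0}^{k_1}\varepsilon_k^2\le c\Big(1+\sum_{k=k_0}^{k_1}\delta_k^2\Big).$$
Young's convolution inequality applied to (10) gives (13). Steps $0$ and $1$ only change the constant.

*Part (iii).* We count the cuts after the restart. Let $E_0=\{\vartheta:|\vartheta|\le2\theta_m\}$. If the $i$th such cut is $k$, put
$$E_i=E_{i-1}\cap\{\vartheta:[\phi\vartheta]_k\le2\nu\}.$$
These sets are convex and symmetric. Both $\theta_k$ and $\theta^*$ lie in $\Theta_k$, so $\tilde\theta=\theta_k-\theta^*\in E_{i-1}$. Moreover,
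$$[\phi\tilde\theta]_k\ge\ell_k(\theta_k)-\ell_k(\theta^*)>8p\nu.$$

With $s=1/(4p)$, the two sets $(1-s)E_i\pm s\tilde\theta$ lie in $E_{i-1}$. They are disjoint, since a common point would give $2s[\phi\tilde\theta]_k\le4\nu$. Therefore
$$\operatorname{vol}E_{i-1}\ge2(1-s)^p\operatorname{vol}E_i\ge\tfrac32\operatorname{vol}E_i.$$
Every $E_i$ contains the ball of radius $\min(2\theta_m,2\nu/\beta)$. Hence $i\le3p\ln(1+\beta\theta_m/\nu)$, which gives the bound on $|\mathcal J|$.

By (18), $\varepsilon_k\le c\nu$ unless $k$ or $k-1$ is a cut, in which case $\varepsilon_k\le c$. Since $\delta_k\le\nu$, (10) gives (14). ∎

### E. Proof of Corollary 1

*Reduction to (2).* The linear map $(\Pi,\Psi_c)\mapsto(A_c\Pi+B_c\Psi_c-\Pi S_c,\ C\Pi)$ is invertible. Indeed, triangularizing $S_c$ makes it block triangular, with diagonal blocks $\mathcal R(\lambda)$ for $\lambda\in\sigma(S_c)$. As $B_d$ is invertible, a true plant at small distance $\mu$ has a unique solution $(\Pi',\Psi_c',\Psi_d')$ of (3), which depends continuously on the plant.

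Put $\tilde x=x-\Pi'w$, $\tilde u_c=u_c-\Psi_c'w$, and $\tilde u_d=u_d-\Psi_d'w(t_k^-)$. Then $(\tilde x,w)$ obeys (2) with the nominal plant and
$$P_c=-B_c\Psi_c',\qquad P_d=-B_d\Psi_d',\qquad Q=0.$$
Writing $\Delta$ for the model errors, the perturbations are
$$v_c=(\Delta A_c\tilde x+\Delta B_c\tilde u_c,\,0),\qquad v_d=(\Delta A_d\tilde x(t_k^-)+\Delta B_d\tilde u_d,\,0),\qquad v_y=\Delta C\,\tilde x.$$
This system satisfies (A2) with the solution $(0,\Psi_c',\Psi_d')$. At $\mu=0$ it is the nominal system in new coordinates. By the remark ending Appendix B, for small $\mu$ it satisfies (A3) and its ideal parameter lies in $\mathcal B$. From here on, $Y_k=\sup_k|C\tilde x|$ and $\delta_k$ refer to this system.

*Boundedness.* Let $Z_k=|\tilde u_d(t_k)|+\sup_k(|\tilde x|+|\tilde u_c|)$, with nonexistent terms read as zero. Then
$$\delta_k\le c\mu(Z_{k-1}+Z_k). \tag{20}$$
Each $Z_k$ is finite, since the closed loop is linear on each step. By (17), $\max_{j\le k}Z_j\le c(D+\max_{j\le k}\delta_j)$. For small $\mu$, these inequalities give $Z_k\le c$ and $\delta_k\le c\mu$. After reducing $\mu$ further, Theorem 3(ii) applies with constants independent of $\mu$.

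*Convergence.* Let $V$ be the finite-dimensional space of pairs $(\tilde x,\tilde u_c)$ that are annihilated by $\Lambda(\partial)$ and satisfy $\dot{\tilde x}=A_c\tilde x+B_c\tilde u_c$. The subspace on which $C\tilde x\equiv0$ is invariant under $\partial$. If it were nonzero, its complexification would contain a nonzero function $e^{\lambda t}(x_0,u_0)$ with $\Lambda(\lambda)=0$. This would make $\mathcal R(\lambda)$ singular.

Thus $\sup_{[0,T_{\min}]}|C\tilde x|$ is a norm on $V$. The unperturbed continuation from Appendix C lies in $V$, so $\sup_k(|\tilde x|+|\tilde u_c|)\le c(Y_k+\delta_k)$. Solving the jump equation for $\tilde u_d$ gives
$$Z_k\le c(Y_{k-1}+Y_k+\delta_{k-1}+\delta_k).$$
Together with (13) and (20), this yields
$$\sum_{k\le K}\delta_k^2\le c\mu^2\Big(1+\sum_{k\le K}\delta_k^2\Big).$$
When $c\mu^2<1$, the sequences $\delta_k$, $Y_k$, and $Z_k$ are square summable. Hence $y=(C+\Delta C)\tilde x\to0$. ∎

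### F. Proof of Theorem 4

*Part (i).* Enlarge the box, if necessary, so that it has nonempty interior. Let $n$ be its dimension and $b^*$ the true vector. Each $b$ in the box defines a hybrid sinusoid $w^b$ and inputs $u^b=(\Psi_c^bw^b,\Psi_d^bw^b)$. These are uniformly bounded and depend causally on the event times.

Let $\hat x^b$ be the observer response to $u^b$, and put $y^b=d+C\hat x^b$. The losses $L_k(b)=\|y^b\|_k^2$ are bounded by a constant $\bar L$. Starting from the uniform probability measure $\mathbb P_0$, apply $u=\int u^b\,d\mathbb P_k$ on step $k$, and update
$$d\mathbb P_{k+1}=\frac{e^{-L_k}}{\Omega_k}\,d\mathbb P_k,\qquad \Omega_k=\int e^{-L_k}d\mathbb P_k.$$
The inputs are bounded, and so is $x$.

Let $m_k=\int L_k\,d\mathbb P_k$. Convexity of the exponential on $[0,\bar L]$ gives $\Omega_k\le1-m_k/c$. Hence
$$\sum_{k\le K}m_k\le-c\ln\prod_{k\le K}\Omega_k=-c\ln\int e^{-\sum_{k\le K}L_k}\,d\mathbb P_0. \tag{21}$$
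By (3), the signal $x-\hat x+\hat x^{b^*}-\Pi w$ is driven only by the perturbations. Therefore $\sum_{k\le K}L_k(b^*)\le c(1+\sum_{k\le K}\delta_k^2)$.

The phases on step $k$ are $\omega_it+k\varphi_i$, so $\|y^b-y^{b^*}\|_k\le c(k+1)|b-b^*|$. The same bound on the total loss thus holds whenever $|b-b^*|\le(K+2)^{-2}$. This set has $\mathbb P_0$-measure at least $(K+2)^{-2n}/c$. By (21), $\sum_{k\le K}m_k$ is bounded by the right side of (15).

To compare with the actual output, put $g=\hat x-\int\hat x^b\,d\mathbb P_k$ on step $k$. Then $g(0)=0$, $\dot g=A_cg$, and
$$g(t_k^+)=A_dg(t_k^-)+A_d\int\hat x^b(t_k^-)\,d(\mathbb P_{k-1}-\mathbb P_k).$$
The total variation of $\mathbb P_{k+1}-\mathbb P_k$ is at most $2e^{\bar L}m_k\le c\sqrt{m_k}$. By (A1), $\sum_{k\le K}\sup_k|g|^2\le c\sum_{k\le K}m_k$.

Finally,
$$Cx+Qw=\int(y^b-v_y)\,d\mathbb P_k+Cg.$$
On step $k$, up to a uniform error $c\delta_k$, the function $y^b-v_y$ is annihilated by the product of the characteristic polynomials of $A_c$, $S_c$, and $S_c^b$. By (F1) and Jensen's inequality, $Y_k\le c(\sqrt{m_k}+\delta_k+\sup_k|g|)$. This proves (15).

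*Part (ii).* Put $f_\omega(t)=\cos\omega t-\cos((\omega+2\pi)t)$ and $a=2\sin\pi\tau$. Then $f_\omega$ vanishes at the integers, and $f_\omega(s)=a\sin(\omega s+\pi\tau)$ for $s\in\mathbb Z+\tau$.

Choose integers $k_j$ such that $s_j=k_j+\tau$ satisfies $s_1\ge4\pi$ and $s_{j+1}\ge2s_j$. Set $t_{k_j}=s_j$, and $t_k=k$ otherwise. Feed the controller the record that is zero on step $0$ and equals
$$y(t)=(u_d(t_k)+g_k)\,e^{-(t-t_k)}$$
on step $k\ge1$. Here $g_k=0$ unless $k=k_j$, and $g_{k_j}=\pm a$ is chosen so that $|u_d(s_j)+g_{k_j}|\ge a$. Causality makes this recursion well defined.

We now find a frequency that almost explains the record. Take a closed interval $I_1\subset[1,2]$ of length $4\pi/s_1$. Given $I_j$ of length $4\pi/s_j$, its middle half contains a frequency at which $f_\omega(s_j)=g_{k_j}$. Let $I_{j+1}$ be the closed interval of length $4\pi/s_{j+1}$ centered there. Then $I_{j+1}\subset I_j$, and the common point $\omega$ of these intervals satisfies
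$$|f_\omega(s_j)-g_{k_j}|\le e_j:=2\pi a\,s_j/s_{j+1}.$$

With this $\omega$ and the noise $v_y=(g_k-f_\omega(t_k))e^{-(t-t_k)}$ on step $k\ge1$, system (16) produces exactly the prescribed record. Therefore
$$\delta_{k_j}\le e_j,\qquad Y_{k_j}\ge a-e_j,$$
and all other $\delta_k$ vanish.

For (a), let $k_j$ grow so fast that $\sum_je_j\le1/\gamma$. For (b), take $k_j=L^j$ with an integer $L$, so that $e_j\le4\pi a/L$. For large $L$, each step $k_j$ contributes at least $a^2/2$ to $\sum_k(Y_k^2-\gamma\delta_k^2)$, and all other terms are nonnegative. There are $\lfloor\log_LK\rfloor$ such steps up to $K$. ∎

## References

[1] I-C. Chang, J. Stewart, P. A. Ioannou, and Y. Gu, "Adaptive rejection of unknown hybrid sinusoidal disturbances with application to humanoid walking under unknown ground motion," arXiv:2610.23879, 2026.

[2] L. Marconi and A. R. Teel, "Internal model principle for linear systems with periodic state jumps," *IEEE Trans. Autom. Control*, vol. 58, 2013.

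[3] D. Carnevale, S. Galeani, L. Menini, and M. Sassano, "Hybrid output regulation for linear systems with periodic jumps: Solvability conditions, structural implications and semi-classical solutions," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] D. Carnevale, S. Galeani, and M. Sassano, "Data-driven output regulation by external models of linear hybrid systems with periodic jumps," *Proc. IEEE Conf. Decision and Control*, 2016.

[5] G. de Carolis, S. Galeani, and M. Sassano, "Robust hybrid output regulation for linear systems with periodic jumps: The non-semiclassical case," *IEEE Control Syst. Lett.*, vol. 4, pp. 25–30; arXiv:1903.00275.

[6] E. Zattoni et al., papers on feedback regulation of hybrid linear systems with unequally spaced jumps, cris.unibo.it, handles 11585/592711 and 11585/625070.

[7] Z. Niu, D. Astolfi, and G. Scarciotti, "Output regulation of linear systems with non-periodic non-smooth exogenous signals," arXiv:2505.21209, 2025.

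[8] J. Zha and Z. Zhang, "Adaptive robust output regulation of uncertain linear time-varying systems," arXiv:2611.15500, 2026.

[9] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768, 2026.

[10] A. Saoud, M. Maghenem, A. Loría, and R. G. Sanfelice, "Hybrid persistency of excitation in adaptive estimation for hybrid systems," arXiv:2301.05741, 2023.

[11] M. Shinbrot, "On the analysis of linear and nonlinear systems," *Trans. ASME*, vol. 79, 1957.

[12] E. Y. Chow and A. S. Willsky, "Analytical redundancy and the design of robust failure detection systems," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[13] V. A. Bondarko and V. A. Yakubovich, "The method of recursive aim inequalities in adaptive control theory," *Int. J. Adapt. Control Signal Process.*, vol. 6, 1992.

[14] B. Kulis and P. L. Bartlett, "Implicit online learning," *Proc. ICML*, 2010.

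[15] E. M. Gold, "Language identification in the limit," *Information and Control*, vol. 10, 1967.

[16] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[18] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, pp. 118–138, 1967.
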